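# Posterior Stopping Pays for Designs, not for Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pure exploration linear bandit, a learner takes noisy measurements of $\theta_*\in\mathbb R^d$ along vectors in $\mathcal X$ to find the best answer in $\mathcal Z$. Sampling-based algorithms draw from a Gaussian posterior until some draw disagrees with the current leader. We ask how long this sampler must stall before the leader is certified at confidence $1-\delta$ for every $\theta_*$. Existing calibrations over $T$ rounds use a threshold of order $\log(1/\delta)+d\log T$.

We show that it suffices to take a union bound over the allocations the learner could have reached, with no dependence on $d$ or $\mathcal Z$. For a learner that adaptively mixes $m$ designs, the optimal threshold is $\log(1/\delta)+m\log\log T$ up to lower-order terms. For an arbitrary sampling rule on a finite $\mathcal X$, a single $\log\log T$ suffices, plus a term of order $d\log|\mathcal X|$ and lower-order terms. Instances with two answers show that each of these leading terms is necessary.

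## 1 Introduction

The PEPS algorithm of Li, Jamieson and Jain [1] explores a linear bandit using only posterior draws and an argmax oracle. In each round it needs a parameter whose best answer differs from the current leader, and its implementation finds one by rejection sampling. Those authors observe that a stalled sampler is good news: if about $1/\delta$ draws agree, the leader should be correct with probability about $1-\delta$.

That is a statement about the posterior. A stopping rule has to be correct for each fixed $\theta_*$, and two things could prevent this. First, $\mathcal Z$ may contain exponentially many wrong answers, each of which could look convincing by chance. Second, the measurements were chosen after looking at the data.

Kone, Jourdan and Kaufmann [2] obtain a valid rule by inflating the posterior according to a confidence ellipsoid for $\theta_*$. This handles both problems, but adds order $d\log T$ to the threshold. Such terms matter at moderate confidence. Under an optimal allocation the test statistic grows like $t\tau^*$, where $\tau^*$ is the optimal exponent, so each unit of threshold costs about $1/\tau^*$ samples.

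This leads to our question: *how long must the rejection sampler stall before the leader is certified, and is that length determined by the answers, the dimension, or the adaptivity?*

We find that it can be bounded in terms of the adaptivity alone. The learner pays the logarithm of the number of noticeably different allocations it might have used, even though its estimate is a $d$-dimensional Gaussian vector and it selects among arbitrarily many answers. For a learner that picks single measurements freely, as PEPS does, we prove a second bound with only one iterated logarithm. Neither bound can be obtained from a confidence ellipsoid for $\theta_*$. Both also apply to the usual generalized likelihood ratio (GLR) stopping rule.

### 1.1 Problem Setting and Notation

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be finite, with $|\mathcal Z|\ge2$. Measuring $x\in\mathcal X$ returns $\langle x,\theta_*\rangle+\epsilon$ with independent noise $\epsilon\sim N(0,1)$.

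The learner has $m$ *batches*. Each batch is a fixed finite list of vectors from $\mathcal X$, such as a rounded experimental design. In each round $t\le T$ the learner chooses a batch, based on the past, and measures every vector in it. The usual protocol is the case of singleton batches, with $m=|\mathcal X|$.

Let $A_j$ be the sum of $xx^\top$ over batch $j$. Let $n(t)\in\{0,\dots,T\}^m$ count the runs of each batch, and put $V_t=\sum_jn_j(t)A_j$. We only test at rounds with $V_t\succ0$. At such rounds $\hat\theta_t$ is the least squares estimate, the flat-prior posterior is $N(\hat\theta_t,V_t^{-1})$, and the leader $\hat z_t$ maximizes $\langle z,\hat\theta_t\rangle$.

**Goal:** The probability of stopping with an answer other than $z_*=\arg\max_z\langle z,\theta_*\rangle$ should be at most $\delta$ for every $\theta_*$. Such a rule is called $\delta$-correct.

**Assumption 1.** The set $\mathcal X$ spans $\mathbb R^d$, the maximizer $z_*$ is unique, and $T\ge16$.

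**Notation.** The *margin* of an answer $z$ is
$$D_z(t)=\min_{z'\ne z}\frac{\langle z-z',\hat\theta_t\rangle}{\|z-z'\|_{V_t^{-1}}}.$$
The GLR statistic is $\mathrm{GLR}_t=\frac12D_{\hat z_t}(t)^2$. A threshold $\beta$ is *$\delta$-valid* if, for every $\theta_*$,
$$\mathbb P\big(\exists t\le T:\ \hat z_t\ne z_*,\ \mathrm{GLR}_t\ge\beta\big)\le\delta .$$
We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive universal constants. Lower-order terms are expressed through the logarithm of
$$\Lambda=m+\log(1/\delta)+\log\log T .$$

## 2 Motivating Our Approach

We begin with one test on a design that was fixed in advance.

**Theorem 1.** *Fix $t$ and suppose that $n(t)$ is deterministic.*

*(a) For $r>0$, we have $\mathbb P(\max_{z\ne z_*}D_z(t)\ge r)\le2\bar\Phi(r)$. Consequently, the probability that the leader is wrong and $N$ posterior draws all agree with it is at most $2/(N+1)$.*

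*(b) For $a\ge2$, there is a deterministic set of at most $e^{a^2}$ answers such that, with probability at least $1-e^{-a}$, no wrong answer outside this set has margin $1$ or more.*

The inequality in (a) is known. It is the rank verification bound of Gutmann and Maymin [3], in the form given for general covariances by Sood [4]. It shows that the observation in [1] is correct for a fixed design, up to a factor of two.

To allow adaptivity, we could apply (a) to all $(T+1)^m$ count vectors, at a cost of $m\log T$. To do better, we would like to round the counts to a geometric grid. However, changing the counts by a factor $1+h$ can move $\hat\theta_t$ by about $\sqrt{hd}$ in the $V_t$-norm, and can move some pairwise statistic by about $\sqrt{h\log|\mathcal Z|}$. The grid would therefore have to depend on $d$ or on $|\mathcal Z|$.

Part (b) removes this obstacle. An answer that rarely leads almost never leads by a visible margin, so a short list of designs yields a short list of relevant answers. A short list of answers permits a coarser grid, which shortens the list of designs again. After two passes, neither $d$ nor $\mathcal Z$ appears.

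## 3 Stopping Through Sampling

> **Algorithm 1: Stop when the sampler stalls**
>
> **Input:** a sampling rule, a cap $N$, and a maximum number of tests $J$.
>
> For $t=1,\dots,T$:
> 1. Run the batch chosen by the sampling rule. Update $V_t$, $\hat\theta_t$ and $\hat z_t$.
> 2. If the learner chooses to test, draw from $N(\hat\theta_t,V_t^{-1})$ until a draw has a best answer other than $\hat z_t$.
> 3. If that test reaches $N$ draws with no disagreement, return $\hat z_t$.

**Choosing the cap.** Test times may depend on the data. The following conversion from thresholds to caps follows the argument of [2].

**Lemma 1.** *If $\beta$ is $\delta$-valid, Algorithm 1 with $N=\lceil\log(J/\delta)/\bar\Phi(\sqrt{2\beta})\rceil$ is $2\delta$-correct.*

*Proof.* At a test with $\mathrm{GLR}_t<\beta$, each draw prefers the competitor attaining the margin with probability at least $\bar\Phi(\sqrt{2\beta})$. The test therefore stalls with conditional probability at most $\delta/J$. Sum over the tests and add the probability that a wrong leader reaches $\beta$. ∎

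Thus $N$ is $e^\beta$ up to a factor $O(\sqrt\beta\log(J/\delta))$. As in [2], one can use fewer draws by multiplying the posterior covariance by $\kappa\ge1$, which replaces $\beta$ by $\beta/\kappa$ in the cap.

**Counting designs.** Split $\{0,\dots,T\}$ into $\{0\}$ and its intersections with the intervals $[e^{kh},e^{(k+1)h})$, $k\ge0$. An *$h$-cell* is a product of $m$ nonempty pieces. Two count vectors in the same cell agree coordinatewise up to a factor $e^h$.

There are at most $(2+h^{-1}\log T)^m$ cells. Since counts only increase, one fixed schedule visits at most $1+m(1+h^{-1}\log T)$ of them.

### 3.1 Theoretical Guarantees

Our first main result says that a union bound over cells is enough.

**Theorem 2.** *Let $h=c\Lambda^{-6}$. Suppose that the count vectors of the sampling rule almost surely stay within a deterministic family of $M$ $h$-cells. Then, for every $d$ and every $\mathcal Z$, the threshold*
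$$\beta=\log(M/\delta)+C$$
*is $\delta$-valid. In particular, for every sampling rule over $m$ batches one may take*
$$\beta=\log(1/\delta)+m\log\log T+Cm\log\Lambda .$$

*Proof sketch.* Theorem 1(b), applied to all count vectors, leaves $\exp(O(\Lambda^2\log^2T))$ relevant answers. For these answers we can round to a grid of $\exp(O(\Lambda^2))$ count vectors. A second use of Theorem 1(b) leaves $\exp(O(\Lambda^4))$ answers, and for these the resolution $h$ suffices. We then apply Theorem 1(a) once per reachable cell. The full proof is in Appendix C.

When each round yields a single measurement, the $m$ iterated logarithms collapse into one.

**Theorem 3.** *Let the batches be the singletons of $\mathcal X$, so that $m=|\mathcal X|$. For every sampling rule and every $\mathcal Z$, the threshold*
$$\beta=\log(1/\delta)+\log\log T+Cd\log\Lambda$$
*is $\delta$-valid.*

*Proof sketch.* A wrong leader with a large margin beats every point of $\operatorname{conv}\mathcal Z$, not just $z_*$. We use this to find a large standardized error in a direction whose size is controlled by one member of a fixed nested family of convex sets.

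Because the family is nested, it has only about $d\log T$ relevant scales. One such scale, together with $O(d\log\Lambda)$ further bits, determines an exponential martingale that must be large. Ville's inequality completes the argument, which is given in Appendix D.

The next result shows that the leading terms cannot be improved.

**Theorem 4.** *Let $\delta\le1/40$. In each case below there are a problem with $|\mathcal Z|=2$ and a sampling rule for which no threshold $\beta\le\beta_0$ is $\delta$-valid. Moreover, Algorithm 1 with one test and $N\le e^{\beta_0}/2$ is not $\delta$-correct.*

*(a) There are $m$ batches, $\log T\ge Cm\log\Lambda$, and*
$$\beta_0=\log(1/\delta)+m\log\log T-Cm\log\Lambda .$$
*For $m=1$ the problem has $d=|\mathcal X|=1$.*

*(b) The batches are singletons, $d\ge C$ is even, $|\mathcal X|\le K$ for a given $K\ge Cd$, $T\ge K^2$, and*
$$\beta_0=c\,d\log(K/d).$$

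The table summarizes the upper bounds. The caps assume that $J$ is polynomial in $\Lambda\log T$, which allows a test whenever $t$ has grown by a factor $1+1/\Lambda$. The first row follows from Theorem 2 by conditioning on the schedule.

| Sampling rule | $\beta-\log(1/\delta)$ | Cap $N$ |
|---|---|---|
| Independent of the observations | $\log\log T+O(\log\Lambda)$ | $\Lambda^{O(1)}(\log T)/\delta$ |
| Any rule over $m$ batches | $m\log\log T+O(m\log\Lambda)$ | $\Lambda^{O(m)}(\log T)^m/\delta$ |
| Any rule over single measurements | $\log\log T+O(d\log\Lambda)$ | $\Lambda^{O(d)}(\log T)/\delta$ |

**Remark: Confidence ellipsoids.** The usual argument bounds the GLR statistic of a wrong leader by $\frac12\|\hat\theta_t-\theta_*\|_{V_t}^2$. This quantity is about $d/2$ even for a fixed design, so it cannot give Theorem 2. When $\mathcal X$ is a basis, the law of the iterated logarithm lets an adaptive rule raise it to $(1-o(1))\,d\log\log T$, so it cannot give Theorem 3 either.

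**Remark: Unknown horizon.** For $k\ge2$, apply the theorems with horizon $2^{2^k}$ and confidence $\delta/k^2$. At each round use the smallest horizon that covers it. The thresholds in the table then hold for all time, with $\max\{t,16\}$ in place of $T$.

**Remark: Restarts.** The batches may be computed from earlier data that are not reused in $\hat\theta_t$. For example, a restarted learner can adaptively mix an estimated optimal design with the $G$-optimal design. It then has $m=2$ in any dimension.

## 4 Related Work

**Stopping with Posterior Draws.** Wang and Zhu [5] use posterior draws to stop in combinatorial pure exploration. Kone, Jourdan and Kaufmann [2] give a $\delta$-correct and asymptotically optimal version that covers linear bandits. Algorithm 1 has the form of their rule. Our contribution is its calibration.

**Thresholds under Adaptive Sampling.** The linear bandit thresholds of [6, 7] rest on self-normalized bounds [8] and contain $d\log T$. Lattimore [9] shows that such bounds cannot be improved for general adaptive covariates. Three refinements are close to Theorem 3.

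- For a fixed finite action set and a large horizon, Lattimore and Szepesvári [10] bound the errors of the individual actions with a term $d\log(d\log T)$.
- Kaufmann and Koolen [11] pay an iterated logarithm for each measured arm. For low-rank problems they pay one per unit of rank, plus a union bound.
- Whitehouse, Wu and Ramdas [12] obtain a single iterated logarithm plus $d$ times the logarithm of the condition number of $V_t$. That condition number can grow polynomially in $t$ even for finite $\mathcal X$.

Theorem 3 has coefficient one on $\log\log T$ and involves neither a condition number nor $\mathcal Z$. For unstructured best-arm identification, the term of [11] that does not depend on $T$ is smaller than ours.

**Avoiding the Union Bound.** Rank verification [3, 4, 13, 14] needs no multiplicity correction for one test on a fixed design. Theorem 2 extends this to adaptive designs and determines the price of doing so. De Heide [15] explains where the Bonferroni factor enters standard sequential analyses. Katz-Samuels et al. [16] replace the union bound over $\mathcal Z$ by a Gaussian width, using designs that are fixed within each phase.

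## 5 Hard Instances

We now describe the instances behind Theorem 4. In both, $\mathcal Z=\{0,y\}$, so the task is to find the sign of $\langle y,\theta_*\rangle$. They are analyzed in Appendix E.

**Selection instance.** Fix integers $b$ and $L$. Index the coordinates by $\nu=(\nu_2,\dots,\nu_m)\in\{0,\dots,L-1\}^{m-1}$, and write $|\nu|=\sum_j\nu_j$. Let $y=\sum_\nu b^{-|\nu|/2}\mathbf e_\nu$.

Batch $1$ consists of all the unit vectors $\mathbf e_\nu$. For $j\ge2$, batch $j$ consists of all the vectors $b^{-(2m\nu_j+1)/2}\mathbf e_\nu$. For $1\le k\le L$, define the count vector
$$n^{k,\nu}=(b^k,\ b^{k+2m\nu_2},\ \dots,\ b^{k+2m\nu_m}).$$
At $n^{k,\nu}$, almost all the variance of $\langle y,\hat\theta\rangle$ comes from the observations of coordinate $\nu$ in batch $1$. The learner runs batch $1$ until some coordinate is unusually large, and then uses the other batches to isolate that coordinate. This gives it $L^m$ independent chances.

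**Drifting regressor instance.** This is a discretized and repeated version of the inconsistency example of Lai and Wei [17]. There are $d/2$ independent simple regressions, each with measurements $(1,u)$ for $u\in n^{-1/2}\mathbb Z\cap[-6,6]$. The vector $y$ sums the slopes.

Each regression receives $n$ measurements, starting from $u_1=0$. Let $\bar u_t$ and $\bar Y_t$ be its running means of regressors and observations. The learner chooses $u_{t+1}$ on the grid so that
$$u_{t+1}-\bar u_t=-\operatorname{sign}(\bar Y_t)\,v_t,\qquad v_t\in[1/\sqrt t,\ 2/\sqrt t].$$
Every slope estimate then has a constant bias, while its nominal variance is of order $1/\log n$.

## 6 Conclusion

A stalled rejection sampler certifies the leader once its cap accounts for the designs that the learner could have used. For mixtures of $m$ designs, we determined the optimal threshold to within $O(m\log\Lambda)$. For arbitrary rules on a finite measurement set, one iterated logarithm suffices, but the cap must in general be exponential in $d$.

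Our constants are not tuned for practical use, and Theorem 2 relies on Gaussian noise. The lower bounds concern worst-case sampling rules. They leave open whether PEPS itself admits a smaller cap than Theorem 3 provides.

## A Notation and General Description

Generate the noise for every run of every batch in advance. For a count vector $n$, let $S(n)$ be the sum of $x\epsilon$ over the first $n_j$ runs of each batch $j$. Put $V(n)=\sum_jn_jA_j$. We consider only $n$ with $V(n)\succ0$, and define
$$e(n)=V(n)^{-1}S(n)\sim N(0,V(n)^{-1}).$$
Under any sampling rule, $\hat\theta_t=\theta_*+e(n(t))$.

For $z_*\in\mathcal Z'\subseteq\mathcal Z$, let $D(n;\mathcal Z')$ be the largest margin of a wrong answer when the answer set is $\mathcal Z'$ and the counts are $n$. It equals $-\infty$ if $\mathcal Z'=\{z_*\}$.

We use three standard facts. The first two can be found in [18].

- **Gaussian isoperimetry.** If a set has standard Gaussian measure $\Phi(s)$, its closed $r$-neighborhood has measure at least $\Phi(s+r)$.
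- **Dudley's bound with Gaussian concentration.** Let $\xi$ be a centered Gaussian process on a finite set that vanishes at one index. Suppose it has variances at most $s^2$ and $L^2$ covering numbers $\mathcal N(u)$. With probability at least $1-\delta$,
$$\sup|\xi|\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du+Cs\sqrt{\log(2/\delta)}.$$
- **Ville's inequality.** Write $S_t=S(n(t))$. For fixed $v\in\mathbb R^d$ and any sampling rule,
$$\mathbb P\big(\exists t:\ \langle v,S_t\rangle-\tfrac12\|v\|_{V_t}^2\ge a\big)\le e^{-a}.$$

## B Proof of Theorem 1

Let $g=V_t^{1/2}(\hat\theta_t-\theta_*)\sim N(0,I)$. Each $D_z$ is a minimum of affine functions of $g$ with unit gradients, so it is $1$-Lipschitz.

Put $p_z=\mathbb P(D_z\ge0)$. Ties have probability zero, so $\sum_zp_z=1$. A wrong answer beats $z_*$ with probability at most $1/2$. For each $z\ne z_*$ with $p_z>0$, we can therefore write $p_z=\bar\Phi(a_z)$ with $a_z\ge0$.

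The $r$-neighborhood of $\{D_z\ge r\}$ lies in $\{D_z\ge0\}$. Isoperimetry gives
$$\mathbb P(D_z\ge r)\le\bar\Phi(a_z+r).\tag{1}$$

**Part (a).** By log-concavity of $\bar\Phi$, we have $\bar\Phi(a_z+r)/\bar\Phi(a_z)\le\bar\Phi(r)/\bar\Phi(0)$. Summing (1) over $z\ne z_*$ gives the first claim.

A posterior draw agrees with the leader with probability at most $\Phi(D_{\hat z_t})$. By the first claim, with $G\sim N(0,1)$, a wrong stall has probability at most
$$\mathbb E\,\Phi(|G|)^N=2\int_{1/2}^1u^N\,du\le\frac2{N+1}.$$

**Part (b).** Take the set of wrong answers with $a_z\le a$. It has at most $1/\bar\Phi(a)\le e^{a^2}$ elements.

Shifting the Gaussian integral gives $\bar\Phi(a_z+1)\le e^{-a_z}p_z$. By (1), the remaining wrong answers contribute total probability at most $e^{-a}\sum_zp_z\le e^{-a}$. ∎

## C Proof of Theorem 2

### C.1 Guarantee on pruning answers

**Lemma 2.** *Let $\mathcal G$ be a finite set of count vectors, let $z_*\in\mathcal Z'$, and put $a=\max\{2,\log(|\mathcal G|/\delta)\}$. There is a deterministic set $\mathcal Z''$ with $z_*\in\mathcal Z''\subseteq\mathcal Z'$ and $\log|\mathcal Z''|\le2a^2$ such that, with probability at least $1-\delta$, every $n\in\mathcal G$ satisfies*
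$$D(n;\mathcal Z')\ge1\ \Longrightarrow\ D(n;\mathcal Z'')\ge D(n;\mathcal Z').$$

*Proof.* Apply Theorem 1(b) with answer set $\mathcal Z'$ to each $n\in\mathcal G$. Let $\mathcal Z''$ consist of $z_*$ and all the resulting sets. Its size is at most $1+e^{a+a^2}\le e^{2a^2}$.

Outside an event of probability $|\mathcal G|e^{-a}\le\delta$, every wrong answer with margin at least $1$ at some $n\in\mathcal G$ belongs to $\mathcal Z''$. Deleting competitors cannot decrease its margin. ∎

### C.2 Guarantee on rounding designs

Let $\pi_h(n)$ be the coordinatewise largest point of the $h$-cell containing $n$. Let $\mathcal G_h$ be the set of these points.

**Lemma 3.** *Let $h\le1$ and $\delta\le1/2$, and fix $\mathcal Z'\ni z_*$. With probability at least $1-\delta$, every $n$ with $D(n;\mathcal Z')\ge0$ satisfies*
$$D(\pi_h(n);\mathcal Z')\ge D(n;\mathcal Z')-C\sqrt{h\big(m+\log|\mathcal Z'|+\log(|\mathcal G_h|/\delta)\big)}.$$

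*Proof.* Fix a cell with largest point $\bar n$, and a difference $y$ of two distinct answers. All points of the cell have the same support. Define
$$\sigma(n)=\|y\|_{V(n)^{-1}},\qquad \xi(n)=\frac{\langle y,e(n)-e(\bar n)\rangle}{\sigma(\bar n)},\qquad \varrho(n,n')=\max_{j:\,n_j>0}\Big|\log\frac{n_j}{n_j'}\Big| .$$

For $n\le n'$ in the cell, $\operatorname{Cov}(e(n),e(n'))=V(n')^{-1}$ and $V(n')\preceq e^{\varrho(n,n')}V(n)$. Hence
$$\operatorname{Var}\langle y,e(n)-e(n')\rangle=\sigma(n)^2-\sigma(n')^2\le3\varrho(n,n')\,\sigma(\bar n)^2 .$$
For general $n,n'$ in the cell, passing through their coordinatewise maximum gives $\|\xi(n)-\xi(n')\|_{L^2}\le C\sqrt{\varrho(n,n')}$.

In logarithmic coordinates the cell lies in a cube of side $h$. Its $L^2$ diameter is therefore $O(\sqrt h)$, and at radii below the diameter $\mathcal N(u)\le(Ch/u^2)^m$. The entropy integral is at most $C\sqrt{mh}$.

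Apply Dudley's bound with concentration, and take a union bound over cells and pairs of answers. With probability at least $1-\delta$, all the values $|\xi(n)|$ are at most the error term in the statement, which we call $\varepsilon$.

On this event, if $\langle y,\theta_*+e(n)\rangle\ge r\sigma(n)$ with $r\ge0$, then
$$\langle y,\theta_*+e(\bar n)\rangle\ge r\sigma(n)-\varepsilon\sigma(\bar n)\ge(r-\varepsilon)\sigma(\bar n).$$
Apply this to each comparison in the margin of the wrong leader. ∎

### C.3 Alternating the two steps

Let $h=c\Lambda^{-6}$ and $h'=h/\lceil\log T\rceil^2$. The $h'$-cells refine the $h$-cells, so $\pi_h\circ\pi_{h'}=\pi_h$. Also,
$$\log|\mathcal G_h|\le\log|\mathcal G_{h'}|\le m\log(2+\log T/h')\le C\log(1/c)\,\Lambda^2 .\tag{2}$$
We take four steps, each with failure probability $\delta/5$.

1. Apply Lemma 2 to $\mathcal Z$ and all count vectors. This gives $\mathcal Z_1$ with $\log|\mathcal Z_1|\le C\Lambda^2\log^2T$.
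2. Apply Lemma 3 to $\mathcal Z_1$ at resolution $h'$.
3. Apply Lemma 2 to $\mathcal Z_1$ and $\mathcal G_{h'}$. By (2), this gives $\mathcal Z_2$ with $\log|\mathcal Z_2|\le C\log^2(1/c)\,\Lambda^4$.
4. Apply Lemma 3 to $\mathcal Z_2$ at resolution $h$.

The losses in steps 2 and 4 are each at most $C\sqrt c\log(1/c)/\Lambda$. This is at most $1/\Lambda$ when $c$ is small enough.

Put $r=\sqrt{2\log(5M/\delta)}>1$. With probability at least $1-4\delta/5$, simultaneously for all $n$,
$$D(n;\mathcal Z)\ge r+2/\Lambda\ \Longrightarrow\ D(\pi_h(n);\mathcal Z_2)\ge r .$$
The set $\mathcal Z_2$ is deterministic, and $\pi_h(n(t))$ lies in a deterministic set of $M$ points. By Theorem 1(a), the right side occurs at one of these points with probability at most $Me^{-r^2/2}=\delta/5$.

Therefore $\frac12(r+2/\Lambda)^2$ is $\delta$-valid. The bound on the number of cells gives $r\le C\Lambda$, so this threshold is at most $\log(M/\delta)+C$. Taking the family of all cells proves the second claim. ∎

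## D Proof of Theorem 3

Here $d\le|\mathcal X|\le\Lambda$. Put $R=C_0\Lambda$ for a large constant $C_0\ge10$. Put $\varepsilon=R^{-5}$ and $r=\sqrt{2\beta}$.

### D.1 A good event

Let $g_x(k)$ be the sum of the first $k$ noise variables of $x$, divided by $\sqrt k$. The maximal inequality on dyadic blocks gives
$$\mathbb P\Big(\max_{k\le T}|g_x(k)|\ge u\Big)\le2(1+\log_2T)e^{-u^2/4}.$$
The quantity $\|\hat\theta_t-\theta_*\|_{V_t}$ is the norm of an orthogonal projection of the vector $(g_x(n_x(t)))_x$, taken over the measured $x$. Hence, with probability at least $1-\delta/2$,
$$\|\hat\theta_t-\theta_*\|_{V_t}=\|S_t\|_{V_t^{-1}}\le R\qquad\text{for all }t\le T\text{ with }V_t\succ0.\tag{3}$$

Assume (3), and fix a round at which a wrong leader $\hat z$ has margin at least $r$. Drop the index $t$. Write $e=\hat\theta-\theta_*$ and $\|\cdot\|=\|\cdot\|_{V^{-1}}$.

### D.2 A witness from a nested family

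Let $\mathcal P=\operatorname{conv}\mathcal Z-z_*$ and $\Delta(p)=-\langle p,\theta_*\rangle$, which is nonnegative on $\mathcal P$. For $s>0$, define
$$K_s=\{p\in s\mathcal P:\Delta(p)\le1\},\qquad\rho(s)=\max_{p\in K_s}\|p\| .$$
The sets $K_s$ are deterministic, and $K_s\subseteq K_{as}\subseteq aK_s$ for $a\ge1$. Thus $\rho$ is continuous and nondecreasing. It tends to $0$ as $s\to0$.

**Lemma 4.** *We have $r\le R$. Moreover, there are $s>0$ and $y\in K_s-K_s$ with*
$$\rho(s)\le R,\qquad\|y\|\ge1/R,\qquad\langle y,e\rangle\ge(r-2/R)\|y\| .$$

*Proof.* Let $u=\hat z-z_*$. The function $p\mapsto\langle u-p,\hat\theta\rangle-r\|u-p\|$ is concave and is nonnegative on $\mathcal Z-z_*$. Therefore
$$\langle u-p,\hat\theta\rangle\ge r\|u-p\|\qquad\text{for all }p\in\mathcal P.\tag{4}$$
Taking $p=0$ gives $\Delta(u)+r\|u\|\le\langle u,e\rangle\le R\|u\|$. So $r\le R$, and $su\in K_s$ for every $s\le s_0:=1/(R\|u\|)$.

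If $\rho(s_0)\le R$, take $s=s_0$ and $y=s_0u$.

Otherwise choose $s<s_0$ with $\rho(s)=R$, and let $sp\in K_s$ attain this maximum. Put $y=s(u-p)$. Then $\|y\|\ge R-1/R\ge R/2$ and $\langle y,\theta_*\rangle=\Delta(sp)-\Delta(su)\le1$. By (4),
$$\langle y,e\rangle\ge r\|y\|-1\ge(r-2/R)\|y\|.\qquad∎$$

### D.3 Approximating the witness

Choose $x^1,\dots,x^d\in\mathcal X$, with counts $n_1,\dots,n_d$, to maximize $|\det(\sqrt{n_1}x^1,\dots,\sqrt{n_d}x^d)|$. This is the barycentric spanner construction of [19]. Since $V\succ0$, these vectors form a basis and $1\le n_i\le T$.

For a vector $p$, let $p_i$ be its coordinates in this basis, and put $\tilde p_i=p_i/\sqrt{n_i}$. By Cramer's rule, the vectors $c_x=\sqrt{n_x}\,\tilde x$ have entries in $[-1,1]$. They include the standard basis. Hence $G=\sum_xc_xc_x^\top$ satisfies
$$I\preceq G\preceq d|\mathcal X|\,I\preceq(R/10)^2I .$$
For $v\in\mathbb R^d$, put $\bar v_i=\sqrt{n_i}\langle x^i,v\rangle$. Then $\|v\|_V^2=\bar v^\top G\bar v$ and $\|p\|^2=\tilde p^\top G^{-1}\tilde p$.

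Take $s$ and $y$ from Lemma 4, and let $w_i(s)=\max_{p\in K_s}|p_i|$. Since $\rho(s)\le R$, we have $w_i(s)/\sqrt{n_i}\le R^2$. We make three definitions.

- An index $i$ is *anchored* if $w_i(s)/\sqrt{n_i}\ge\varepsilon$.
- Two indices $i,i'$ are *linked* if some $x\in\mathcal X$ has $|c_{x,i}|\ge\varepsilon$ and $|c_{x,i'}|\ge\varepsilon$.
- The set $U$ consists of the anchored indices and all indices connected to them by a sequence of links.

For $i\notin U$ and $i'\in U$, these definitions give $|\tilde y_i|\le2\varepsilon$ and $|G_{ii'}|\le|\mathcal X|\varepsilon$.

Let $v^\circ=rV^{-1}y/\|y\|$. Then $\|v^\circ\|_V=r$, $\|\bar v^\circ\|_2\le R$ and $G\bar v^\circ=r\tilde y/\|y\|$. Restrict the last equation to the rows outside $U$. Since $G_{U^cU^c}\succeq I$,
$$\|\bar v^\circ_{U^c}\|_2\le2\sqrt d\,\varepsilon R^2+d|\mathcal X|\,\varepsilon R\le\varepsilon R^3 .$$

Let $\ell_i=\lfloor\log_2\sqrt{n_i}\rfloor$, and define $v$ as follows. For $i\notin U$, set $\langle x^i,v\rangle=0$. For $i\in U$, obtain $2^{\ell_i}\langle x^i,v\rangle$ by rounding $2^{\ell_i}\langle x^i,v^\circ\rangle$ toward zero to a multiple of $\varepsilon$. These rounded numbers lie in $[-R,R]$, and
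$$\|v-v^\circ\|_V\le\frac R{10}\big(\varepsilon R^3+2\varepsilon\sqrt d\big)\le\frac1R .$$
Lemma 4 gives $\langle v^\circ,S\rangle\ge r^2-2$. Together with (3), this yields
$$\langle v,S\rangle-\tfrac12\|v\|_V^2\ge r^2-3-\tfrac12(r+1/R)^2\ge\beta-5 .\tag{5}$$

### D.4 Counting the approximations

We show that $v$ belongs to a deterministic set of size at most $R^{Cd}\log T$. There are at most $|\mathcal X|^d$ ordered bases, and we fix one.

Clip $w_i(s)$ to the interval $[\varepsilon,R^2\sqrt T]$, and let $a_i(s)$ be the floor of the base-two logarithm of the result. Each $a_i$ is a deterministic nondecreasing function of $s$. The vector $a(s)$ therefore takes at most
$$1+d\big(1+\log_2(R^7\sqrt T)\big)\le R^C\log T$$
values. This is the only factor in the count that depends on $T$ other than through $R$.

If $i$ is anchored, clipping has no effect, and
$$|\ell_i-a_i(s)|\le5\log_2R+1 .$$
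If $i$ and $i'$ are linked through $x$, then $\sqrt{n_i/n_{i'}}=|x_i/x_{i'}|\cdot|c_{x,i'}/c_{x,i}|$. Hence
$$\big|\ell_i-\ell_{i'}-\log_2|x_i/x_{i'}|\big|\le5\log_2R+1 .$$

Choose a spanning forest of $U$ rooted at anchored indices. Given $a(s)$, the set $U$ and the integers $(\ell_i)_{i\in U}$ are determined by recording, for each index, one of the following:

- that it lies outside $U$;
- that it is a root, together with one of $O(\log R)$ offsets;
- its parent, a linking measurement, and one of $O(\log R)$ offsets.

There are at most $(Cd|\mathcal X|\log R)^d$ such records. Each leaves at most $(2R/\varepsilon+1)^d$ choices of $v$. This proves the count.

By Ville's inequality, (5) holds for some such $v$ and some round with probability at most $R^{Cd}e^{5-\beta}\log T$. This is at most $\delta/2$ for the stated $\beta$. Adding the failure probability of (3) proves Theorem 3. ∎

## E Proof of Theorem 4

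It suffices to study the data under $\theta_*=0$.

**Lemma 5.** *Let $\mathcal Z=\{0,y\}$. Suppose that under $\theta_*=0$, with probability at least $3\delta$, the learner tests at a round $t\le T$ with $\mathrm{GLR}_t\ge\beta_0$. Then the conclusions of Theorem 4 hold for $\beta_0$.*

*Proof.* Under $\theta_*=0$, a GLR rule with $\beta\le\beta_0$ stops with probability at least $3\delta$. With two answers, a draw at such a test disagrees with probability $\bar\Phi(\sqrt{2\,\mathrm{GLR}_t})\le e^{-\beta_0}/2$. So Algorithm 1 with $N\le e^{\beta_0}/2$ stops with probability at least $9\delta/4$.

In either case, one of the two answers is returned with probability greater than $\delta$. As $\eta\to0$, the law of the first $T$ rounds under $\theta_*=\pm\eta y$ converges in total variation to the law under $0$. Choose the sign that makes this answer wrong, and take $\eta$ small. ∎

### E.1 The selection instance

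Take $b=4\lceil\Lambda^3\rceil$ and $L=\lfloor\log T/(3m\log b)\rfloor\ge1$. Every $n^{k,\nu}$ has total at most $b^{3mL}\le T$.

Sum the observations of $\mathbf e_\nu$ in runs $b^{k-1}+1,\dots,b^k$ of batch $1$, and divide by $\sqrt{b^k-b^{k-1}}$. Call the result $f_{k,\nu}$. Under $\theta_*=0$, these $L^m$ variables are independent standard normals.

Define $r$ by $L^m\bar\Phi(r)=5\delta$. Gaussian tail bounds give $1<r\le2\Lambda$ and
$$r^2/2\ge\log(1/\delta)+m\log L-C\log\Lambda .\tag{6}$$
The learner runs batch $1$ until the first $k\le L$ at which some $f_{k,\nu}\ge r$. It then moves to $n^{k,\nu}$ for one such $\nu$ and tests.

At $n^{k,\nu}$ the matrix $V$ is diagonal. With $u=\nu-\nu'$, its entry at coordinate $\nu'$ is
$$I_{\nu'}=b^k\Big(1+\sum_{j\ge2}b^{2mu_j-1}\Big).$$
We claim that
$$b^{-|\nu'|}/I_{\nu'}\le b^{-|\nu|-k}\,b^{-\|u\|_1}.$$
If $u\le0$, this follows from $I_{\nu'}\ge b^k$. Otherwise let $q=\max_ju_j\ge1$. Then $\sum_ju_j\le2(m-1)q-\|u\|_1$ and $I_{\nu'}\ge b^{k+2mq-1}$, which gives the claim.

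Summing over $u\in\mathbb Z^{m-1}$ gives
$$\|y\|^2_{V^{-1}}\le b^{-|\nu|-k}\Big(\frac{b+1}{b-1}\Big)^{m-1}.$$
Let $Y_{k,\nu}=\langle y,e(n^{k,\nu})\rangle/\|y\|_{V^{-1}}$. The covariance of its numerator with $f_{k,\nu}$ is $b^{-|\nu|/2}\sqrt{b^k-b^{k-1}}/I_\nu$. Its correlation $\gamma>0$ with $f_{k,\nu}$ therefore satisfies
$$\gamma^2\ge\Big(1-\frac1b\Big)\Big(1+\frac{m-1}b\Big)^{-2}\Big(\frac{b-1}{b+1}\Big)^{m-1}\ge1-\frac{4m}b\ge1-\Lambda^{-2}.$$

Write $Y_{k,\nu}=\gamma f_{k,\nu}+\sqrt{1-\gamma^2}\,g$, where $g$ is standard normal and independent of $f_{k,\nu}$. If $f_{k,\nu}\ge r$ and $g\ge-1$, then $Y_{k,\nu}\ge r-3/\Lambda>0$.

Some $f_{k,\nu}$ reaches $r$ with probability at least $1-e^{-5\delta}$. Some pair $(k,\nu)$ has both $f_{k,\nu}\ge r$ and $g<-1$ with probability at most $5\delta\,\bar\Phi(1)$. The difference of these bounds is at least $3\delta$.

So with probability at least $3\delta$, the test has $\mathrm{GLR}_t\ge r^2/2-6$. Finally, $m\log L\ge m\log\log T-Cm\log\Lambda$. Inequality (6) and Lemma 5 prove part (a).

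### E.2 The drifting regressor instance

Take $n=\lfloor(K/(7d))^2\rfloor$. Then $|\mathcal X|\le13\sqrt n\,d/2\le K$, and the rule uses $dn/2\le T$ rounds. The rule is well defined, because the grid spacing is at most $1/\sqrt t$ and
$$|\bar u_t|\le\sum_{s\ge1}\frac2{\sqrt s\,(s+1)}<4 .$$

Consider one regression under $\theta_*=0$, and let $H=\sum_{t=1}^{n-1}1/(t+1)$. The slope estimate is $P/Q$, and the corresponding diagonal entry of $V^{-1}$ is $1/Q$. By the updating formulas for sample variances and covariances,
$$Q=\sum_{t<n}\frac t{t+1}v_t^2\in[H,4H],\qquad P=P_1+P_2,$$
where
$$P_1=\sum_{t<n}\frac t{t+1}v_t|\bar Y_t|,\qquad P_2=\sum_{t<n}\frac t{t+1}(u_{t+1}-\bar u_t)Y_{t+1}.$$

Each $\sqrt t\,\bar Y_t$ is standard normal. Hence $P_1\ge0$, $\mathbb EP_1\ge\sqrt{2/\pi}\,H$ and $\|P_1\|_{L^2}\le2H$. The term $P_2$ is a martingale sum with $\mathbb EP_2^2\le4H$. Once $K/d$ exceeds a universal constant,
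$$\mathbb E\frac PQ\ge\frac{\sqrt{2/\pi}}4-\frac2{\sqrt H}\ge\frac1{10},\qquad\mathbb E\Big(\frac PQ\Big)^2\le5 .$$

The $d/2$ regressions are independent. For $d\ge C$, Chebyshev's inequality shows that their slope estimates sum to at least $d/40$ with probability at least $1/2$.

Since $\|y\|_{V^{-1}}^2\le d/(2H)$, a test after the last measurement then has
$$\mathrm{GLR}_t\ge\frac{dH}{1600}\ge c\,d\log(K/d).$$
Lemma 5 proves part (b). ∎
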